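# Sharp Error Bounds for Sparse Linear Classifiers with Arbitrary Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading constant in the generalisation error of linear classifiers whose dual expansion uses $d$ out of $m$ training examples. The results concern the worst case over kernels and distributions, at fixed confidence, when $m/d$ grows faster than every power of $\ln m$. A consistent $d$-sparse classifier can have error $(1+o(1))\lfloor(3d-1)/2\rfloor\ln(m/d)/m$, and no more. This equals the worst-case error of an unrestricted consistent linear classifier in $3d$ dimensions. For $d\ge3$ it exceeds the sparsity bound of Graepel, Herbrich and Shawe-Taylor, which therefore needs a compression hypothesis absent from its statement. We also find the sharp bound for $q$ training errors, under the same growth condition on $m/(q+d)$. Finally, we ask what can be achieved whenever a consistent $d$-sparse classifier exists. The optimal multiple of $d\ln(m/d)/m$ is $1$ if the output must be $d$-sparse, and $1/(2\ln2)$ if it may be any randomised classifier.

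## 1 Introduction

A kernel classifier with few non-zero expansion coefficients is expected to generalise well. Graepel, Herbrich and Shawe-Taylor [10] made this expectation precise using sample compression [17, 9]. For any learning algorithm whose output is consistent and has $d$ non-zero coefficients, they state a bound with leading term $d\ln(m/d)/m$. This term pays for the choice of $d$ examples out of $m$.

A sparse classifier, however, also has coefficients, and these may be fitted to the *whole* sample, as in the Relevance Vector Machine [19]. The $d$ examples then do not determine the classifier. We find the exact price of this freedom, and the exact amount by which a better algorithm can improve the bound.

Later work leaves both questions open. The bounds in [11] are developed from compression schemes. For *stable* schemes, including the hard margin Support Vector Machine and the perceptron, the logarithm can be removed [3, 13]. For general schemes it is necessary up to constants [9, 12], and the same is true for arbitrary consistent halfspaces [20, 16]. For arbitrary coefficients, the best upper bound we know combines a union bound over supports with the sharp VC bound of [15]. Its leading term is $2d\ln(m/d)/m$.

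We obtain the following sharp multiples of $\ln(m/d)/m$. They are worst-case values over kernels and distributions, in the asymptotic regime (2.1) below, for samples that admit a consistent $d$-sparse classifier.

| Classifier | Multiple |
|---|---|
| worst consistent $d$-sparse classifier | $\lfloor(3d-1)/2\rfloor$ |
| best algorithm with $d$-sparse output | $d$ |
| best algorithm with arbitrary randomised output | $d/(2\ln 2)$ |

The first line and its extension to non-zero training error are our main results. The reason for the constant is geometric. Once the support is fixed, version space is a cone over a polyhedron of dimension $d-1$, which can have about $(m/d)^{\lfloor(d-1)/2\rfloor}$ vertices. We show that *the choice of a support and the choice of a vertex can both be exploited in full at the same time*.

Section 2 sets up notation and two lemmas about a fixed subspace. Section 3 contains the worst-case bounds and the matching examples. Sections 4 and 5 treat the best sparse and the best unrestricted algorithm. The longer proofs are collected in Section 7.

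## 2 Preliminaries

Let $\phi:\mathcal X\to\mathcal K$ map into a Hilbert space. The sample $Z=((x_1,y_1),\dots,(x_m,y_m))$ is drawn iid from a measure $\mathsf P$ on $\mathcal X\times\{-1,+1\}$. Measurability is assumed throughout, and all our examples are finite.

We write $u_i=y_i\phi(x_i)$ and say that $w\in\mathcal K$ *errs* on $u$ if $\langle w,u\rangle\le0$. The *generalisation error* $R[w]$ is the probability of an error on a fresh example. A vector is *consistent* if it errs on no $u_i$. It is *$d$-sparse* if it lies in
$$W_I=\operatorname{span}\{u_i:i\in I\}$$
for some $I\subseteq\{1,\dots,m\}$ of size $d$, called a *support*.

The letter $C$ denotes absolute constants. For a number $q\ge0$ of training errors we put
$$h=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \ell=\ln m,\qquad \Lambda=\ln\frac md,\qquad \Lambda_q=\ln\frac m{q+d}.$$
Thus $d+h=\lfloor(3d-1)/2\rfloor$ and $\binom md\le e^{d\Lambda+d}$. Asymptotic statements refer to sequences $d=d(m)\ge1$ and $q=q(m)$ with
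$$m\to\infty,\qquad \Lambda_q/\ln\ln m\to\infty, \tag{2.1}$$
where $q=0$ unless stated otherwise. For example, $q+d\le m^{0.99}$ suffices.

Deviations are measured by
$$H(q,t)=t-q-q\ln\frac tq=\sup_{0<\theta<1}\Big(\theta t-q\ln\frac1{1-\theta}\Big),\qquad t\ge q,$$
with $H(0,t)=t$. The solution of $H(q,t)=A$ is $t=q+G(q,A)$, where
$$G(q,A)=\inf_{0<\theta<1}\frac{A+q\big(\ln\frac1{1-\theta}-\theta\big)}{\theta}.$$
The function $G$ is non-decreasing in both arguments and homogeneous of degree one. Since $\frac{\theta^2}2\le\ln\frac1{1-\theta}-\theta\le\frac{\theta^2}{2(1-\theta)}$, we have
$$\max\{A,\sqrt{2qA}\}\le G(q,A)\le A+\sqrt{2qA}. \tag{2.2}$$

The first lemma is a weighted form of the Clarkson–Shor bound [6], with explicit dependence on the dimension.

**Lemma 1 (Counting lemma).** *Let $u_1,\dots,u_N\in\mathbb R^d$, and let $\mathcal E$ be the family of sets $\{i:\langle w,u_i\rangle\le0\}$ with $w\in\mathbb R^d$. For every $p\in(0,1)$,*
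$$\sum_{E\in\mathcal E}(1-p)^{|E|}\le\Big(\frac{23}p\Big)^d\max\Big\{1,\frac{Np}d\Big\}^h.$$

Combining it with a long ghost sample, as used in [15], gives a tail bound.

**Lemma 2 (Subspace lemma).** *Let $u_1,\dots,u_n$ be iid in $\mathbb R^d$, with $n\ge d$, and let $t\ge\max\{2d,q\}$. The probability that some $w$ errs on at most $q$ of these points and has $nR[w]>t$ is at most*
$$\Big(\frac{40t}d\Big)^{2d}\Big(\frac nd\Big)^he^{-H(q,t)}.$$

To apply the lemma to a fixed support $I$, we condition on the examples in $I$ and project the other $n=m-d$ examples onto $W_I$. The projections are iid and can be regarded as points of $\mathbb R^d$.

## 3 Sharp Sparsity Bounds

### 3.1 The Zero Error Case

We begin with a bound that makes no assumption about how the coefficients were found.

**Theorem 3 (Free coefficient bound).** *Let $1\le d\le m/3$, $\delta\in(0,1)$ and $A=(d+h)\Lambda+\ln\frac1\delta$. For any $\phi$ and $\mathsf P$, with probability at least $1-\delta$, every consistent $d$-sparse $w$ satisfies*
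$$R[w]\le\frac{A+Cd\ln(eA/d)}{m-d}. \tag{3.1}$$

*Proof.* Let $t$ be the numerator in (3.1) and let $x=A/d\ge1$. Then $t/d\le(1+C)x$. By Lemma 2 and a union bound over supports, the failure probability is at most
$$\delta\,\big(1600e(1+C)^2x^2(ex)^{-C}\big)^d.$$
This is at most $\delta$ for large enough $C$. □

Replacing $\delta$ by $2^{-d}\delta$ makes the bound simultaneous in $d$ and only changes $C$. It can therefore be evaluated after learning. Its leading term is attained by the linear kernel.

**Theorem 4 (Three dimensions per coefficient).** *Let $m$ exceed an absolute constant and let $1\le d<m/\ln^4m$. There are a linearly separable measure on $\mathbb R^{3d}\times\{-1,+1\}$ and a permutation invariant learning algorithm with the following property. With probability at least $1-1/m$, its output $w$ is consistent, has exactly $d$ non-zero coefficients, all positive, and satisfies*
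$$R[w]=\Big\lfloor\frac{3d-1}2\Big\rfloor\frac{\Lambda-4\ln\ln m}m.$$

Under (2.1), Lemma 2 in dimension $3d$ gives the same leading term as an upper bound for *all* consistent linear classifiers. In $\mathbb R^{3d}$, knowing that a classifier is $d$-sparse thus gives no first-order improvement in the worst case.

The sparsity bound [10, Theorem 3] asserts that, for any learning algorithm and any $s\in(0,1)$, with probability $1-\delta$ a consistent output with $d$ non-zero coefficients has error at most
$$\ln\frac1s+\frac{d\ln\frac1{1-s}+\ln(1-s^m)+\ln\frac1\delta}{m-d}. \tag{3.2}$$

**Corollary 5 (Sparsity without compression).** *Fix $\delta$, assume (2.1) with $d\ge3$, and let $s=1-d/m$. The algorithm of Theorem 4 violates (3.2) with probability tending to one.*

*Proof.* The value of (3.2) is $(1+o(1))d\Lambda/m$, whereas $d+h\ge5d/4$. □

The proof in [10] uses the implicit hypothesis that training on the $d$ selected examples alone reproduces the classifier. Under that hypothesis (3.2) is correct, so its applications to the hard margin Support Vector Machine and the perceptron are unaffected.

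### 3.2 The Agnostic Case

Training errors affect the two parts of the complexity differently. The cost of the support is unchanged, while the cost of the coefficients decreases.

**Theorem 6 (Training error bound).** *Assume (2.1) and put*
$$A_q=d\ln\frac md+\Big\lfloor\frac{d-1}2\Big\rfloor\ln\frac m{q+d}.$$

*(i) For any $\phi$ and $\mathsf P$, with probability $1-o(1)$, every $d$-sparse $w$ with at most $q$ training errors satisfies*
$$mR[w]\le q+(1+o(1))\,G(q,A_q).$$
*The $o(1)$ terms do not depend on $\phi$ or $\mathsf P$.*

*(ii) There are feature maps and linearly separable measures for which, with probability $1-o(1)$, some $d$-sparse $w$ with at most $q$ training errors satisfies*
$$mR[w]\ge q+(1-o(1))\,G(q,A_q).$$

For instance, fix $d$ and $\beta\in(0,1)$, and let $q=\lfloor m^\beta\rfloor$. By (2.2), the worst-case excess of the generalisation error over $q/m$ is
$$\frac{1+o(1)}m\sqrt{2\big(d+(1-\beta)h\big)\,q\ln m}.$$
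The effective number of parameters falls linearly from $d+h$ to the compression value $d$ as $\beta$ goes from $0$ to $1$. Throughout (2.1), the excess is of smaller order than the deviation term $\sqrt{d\Lambda/(2m)}$ in [10, Theorem 5].

## 4 Refitting the Coefficients

The additional term $h\Lambda$ can be removed without changing the support. If $W_I$ contains a consistent vector, let $w_I$ be the shortest $w\in W_I$ with $\langle w,u_i\rangle\ge1$ for all $i\le m$. This is the maximum margin classifier within $W_I$.

**Theorem 7 (Best sparse classifier).**

*(i) Let $1\le d\le m/3$. For any $\phi$ and $\mathsf P$, with probability at least $1-\delta$, every $w_I$ that exists satisfies (3.1) with $A=d\Lambda+\ln\frac1\delta$.*

*(ii) For $m$ and $d$ as in Theorem 4, there is a linearly separable measure in dimension $3d$ for which a consistent $d$-sparse vector exists with probability at least $1-1/m$, but every $d$-sparse $w$ has*
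$$R[w]\ge d(\Lambda-4\ln\ln m)/m.$$

Part (i) is essentially the tail bound for random convex programs [4] combined with a union bound. Part (ii) shows that no rule for selecting a sparse classifier has a better leading term. It also applies to averages of the error over sparse classifiers, such as the one bounded in [10, Theorem 7].

## 5 From Sparsity To Prediction

A theme of [10] is that the existence of a large margin classifier certifies a different classifier, namely the one found by the perceptron. We now ask what the existence of a *sparse* classifier can certify. We allow *Gibbs classifiers*, which draw a hypothesis afresh for each test point. Their error is the average error of that hypothesis.

For points $x_1,\dots,x_n$, consider all labellings that admit a consistent $d$-sparse vector. Join two labellings if they differ in one coordinate. We call the result the *sparse one-inclusion graph*, after [14].

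**Lemma 8 (Orientation lemma).** *Let $\Lambda\ge8$ and $m/2\le n\le m$. Every sparse one-inclusion graph on $n$ points has an orientation with out-degrees at most*
$$M=\frac{d\Lambda}{2\ln2}+Cd\ln^2\Lambda.$$

The constant comes from prediction with expert advice [5]. To turn the lemma into a bound with high probability, we use the forward and reverse martingales of [1] on a short final segment of the sample. Deleting a support point can destroy sparsity, so this segment must avoid the support. We arrange that with a block device from [3].

**Theorem 9 (Best unrestricted classifier).**

*(i) Let $\Lambda\ge8$. There is an algorithm, depending on $\phi$ and $d$, that returns a Gibbs classifier with the following property. For any $\mathsf P$, with probability at least $1-\delta$, if a consistent $d$-sparse vector exists then the error of the output is at most*
$$\frac1m\Big(\frac{d\Lambda}{2\ln2}+C\Lambda^{2/3}\Big(d+\ln\frac1\delta\Big)\Big).$$

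*(ii) Assume (2.1). There are feature maps such that for every learning algorithm, even one returning Gibbs classifiers, some linearly separable measure has the following property. With probability $1-o(1)$, a consistent $d$-sparse vector exists and the output has error at least*
$$(1-o(1))\frac{d\Lambda}{2m\ln2}.$$

Changing the algorithm therefore improves the leading term of (3.2) by a factor of exactly $2\ln2$. In particular, the existence of a sparse solution cannot give a guarantee of order $d/m$. The existence of a large margin solution, by contrast, does give a guarantee with no logarithm [13].

## 6 Conclusion

For consistent classifiers in the regime (2.1), choosing a support costs $d\ln(m/d)$, and choosing its coefficients freely costs a further $\lfloor(d-1)/2\rfloor\ln(m/d)$. Training errors reduce the second cost, and a maximum margin refit removes it. The first cost can be reduced only by giving up $d$-sparse output, and then only by a factor $2\ln2$.

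Our lower bounds use designed distributions. They do not show that a particular practical method, such as the Relevance Vector Machine, attains the worst case. The algorithm of Theorem 9 is not efficient, and we have not shown that a deterministic classifier attains its constant. The matching results do not cover $d$ or $q$ proportional to $m$.

## 7 Proofs

### 7.1 Proof of Lemma 1

For $d=1$ there are at most three sets, so let $d\ge2$. The set given by $w=0$ contributes at most one. Choose a representative $w$ for each other set, and a vector $c$ orthogonal to none of them. After positive rescaling, the representatives lie in the two hyperplanes $\langle w,c\rangle=\pm1$.

Fix one of these hyperplanes and identify it with $\mathbb R^{d-1}$. Put $\lambda_i(w)=\langle w,u_i\rangle-\eta$. For small $\eta>0$, the representative of $E$ has $\lambda_i<0$ for $i\in E$ and $\lambda_i>0$ otherwise. Enclose the representatives in the interior of a simplex. Perturb the affine functions $\lambda_i$, preserving these signs, so that their zero sets and the $d$ facets of the simplex are in general position.

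Each $E$ now has its own cell in the simplex. Choose a vertex $z_E$ of that cell. A vertex is chosen at most $2^{d-1}$ times, and $\lambda_i(z_E)<0$ implies $i\in E$.

Keep each index independently with probability $p$. Let $Q$ be the part of the simplex on which $\lambda_i\ge0$ for all kept $i$. The point $z_E$ is a vertex of $Q$ if the constraints through it are kept and those it violates are not. This has probability at least $p^{d-1}(1-p)^{|E|}$.

We count the vertices of $Q$ by Seidel's argument [18]. If $Q$ is non-empty, it is a simple polytope. For a generic height function, at least half of the $d-1$ edges at a vertex point up, or at least half point down. The vertex is therefore the lowest or highest point of a face that is the intersection of $h$ facets. If $r$ indices are kept, $Q$ thus has at most $2\binom{r+d}h$ vertices. Moreover, since $d^i/i!\le e^d$,
$$\mathsf E\binom{r+d}h=\sum_{i\le h}\binom Nip^i\binom d{h-i}\le(2e)^d\max\Big\{1,\frac{Np}d\Big\}^h.$$
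Adding the contributions of both hyperplanes gives
$$\sum_{E\in\mathcal E}(1-p)^{|E|}\le1+2(4e)^dp^{-(d-1)}\max\Big\{1,\frac{Np}d\Big\}^h,$$
which implies the claim. □

### 7.2 Proof of Lemma 2

First let $q=0$. We allow the measure to put mass on a *blank* symbol on which no vector errs. Blanks do not affect Lemma 1.

Put $K=\lceil t/d\rceil$ and $p=K^{-2}$, and extend the sample to $N=Kn$ points. Suppose $w$ is consistent with the first $n$ points and $nR[w]>t$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. Hence, with conditional probability at least $1/2$, the vector $w$ errs on at least $(K-1)t-1$ of the added points.

By exchangeability, we may fix the $N$ points and regard the training set as a uniformly random $n$-subset. It avoids a given set $E$ of size at least $(K-1)t-1$ with probability at most
$$\Big(1-\frac1K\Big)^{|E|}=(1-p)^{|E|}\Big(1-\frac1{K+1}\Big)^{|E|}\le(1-p)^{|E|}e^{2d-t}.$$
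The probability in question is therefore at most
$$2e^{2d-t}\;\mathsf E\sum_{E\in\mathcal E}(1-p)^{|E|}. \tag{7.1}$$
Lemma 1, together with $K\le2t/d$ and $Np\le n$, proves the case $q=0$.

For general $q$, replace each point by a blank independently with probability $1-\theta$. A vector with at most $q$ errors becomes consistent with probability at least $(1-\theta)^q$. Its generalisation error becomes $\theta R[w]$. The case $q=0$ gives the upper bound
$$(1-\theta)^{-q}(40t/d)^{2d}(n/d)^he^{-\theta t}$$
if $\theta t\ge2d$. Otherwise this expression exceeds one and is again an upper bound. Taking the infimum over $\theta$ completes the proof. □

### 7.3 Proof of Theorem 4

**The points.** We specify the vectors $u=y\phi(x)$. Labels can be assigned arbitrarily by taking $x=yu$. Put
$$J=\Big\lfloor\frac m{12d\ell}\Big\rfloor,\qquad B=\Lambda-4\ln\ell>0.$$
Choose distinct unit vectors $v_1,\dots,v_J$ in the open positive quadrant of $\mathbb R^2$. Choose $\sigma\in(0,1)$ with $\langle v_j,v_k\rangle<\sigma$ for $j\ne k$.

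Decompose $\mathbb R^{3d}$ orthogonally into a space with orthonormal basis $e_1,\dots,e_d$ and $d$ planes. Let $v_{ij}$ be the copy of $v_j$ in the $i$-th plane. For $i\le d$, $l\le h$ and $j\le J$, define
$$a_{ij}=e_i+v_{ij},\qquad b_{ij}=\sigma e_i-v_{ij},\qquad c_{lj}=\sigma e_d-v_j^{(1)}e_{2l-1}-v_j^{(2)}e_{2l}.$$
The $a_{ij}$ will supply the support. The $b_{ij}$ make the choice of support cause errors, and the $c_{lj}$ do the same for the choice of coefficients. Circles in orthogonal planes are also used in [16] for unrestricted halfspaces.

Give each $a_{ij}$ mass $3\ell/m$, and give each $b_{ij}$ and $c_{lj}$ mass $B/m$. The total is less than one, and we put the remainder on $a_{11}$. The vector $e_d+\frac\sigma2\sum_{i<d}e_i$ has positive inner product with every point, so the measure is separable.

**The classifier.** Given indices $j_1,\dots,j_d$ and $k_1,\dots,k_h$, put $(\alpha_{2l-1},\alpha_{2l})=v_{k_l}$ for $l\le h$ and $\alpha_i=1$ for $i>2h$. All coefficients are positive, and $\alpha_d=1$. For $w=\sum_i\alpha_ia_{ij_i}$ we have
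$$\langle w,a_{ij}\rangle>0,\qquad\langle w,b_{ij}\rangle=\alpha_i\big(\sigma-\langle v_{j_i},v_j\rangle\big),\qquad\langle w,c_{lj}\rangle=\sigma-\langle v_{k_l},v_j\rangle. \tag{7.2}$$
Thus $w$ errs exactly on the $d+h$ points $b_{ij_i}$ and $c_{lk_l}$.

**The sample.** All the $a_{ij}$ are sampled except with probability at most $dJm^{-3}\le m^{-2}$. A point of mass $B/m$ is missed with probability at least $e^{-B}/2$.

Multinomial counts are negatively associated [7]. In particular, the probability that several counts all exceed given thresholds is at most the product of the individual probabilities. A given family $(b_{ij})_j$ or $(c_{lj})_j$ is therefore sampled completely with probability at most
$$\exp(-Je^{-B}/2)\le\exp(-\ell^3/48).$$
With probability at least $1-1/m$, all the $a_{ij}$ are sampled and each of the $d+h$ families has a missing point.

The algorithm takes $j_i$ and $k_l$ to be the least missing indices and returns $w$. If this is impossible, it returns zero. Its hypothesis does not depend on the order of the sample, and (7.2) proves the claim. □

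### 7.4 Proof of Theorem 6 (i)

Put $n=m-d$ and $B=A_q+6d\ln\ell=(1+o(1))A_q$. It suffices to bound $nR[w]$. Indeed, $m/n=1+O(d/m)$ and $qd/m\le d=o(G(q,A_q))$.

**Case $q\le d\ell^2$.** Let $t=q+G(q,B)$. Then $2d\le t\le3d\ell^2$ for large $m$, and $\Lambda\le\Lambda_q+\ln(1+\ell^2)$. By Lemma 2 and a union bound, the probability that some admissible $w$ has $nR[w]>t$ is at most
$$e^{d\Lambda+d}(120\ell^2)^{2d}e^{h\Lambda-B}\le\ell^{-(1-o(1))d}=o(1).$$
Since $G(q,B)\le(B/A_q)\,G(q,A_q)$, the claim follows.

**Case $q>d\ell^2$.** Fix a support and condition on its examples. Write $P$ for the law of a projected example, and $\#D$ for the number of sample points in a set $D$.

We use the following consequence of the relative VC inequalities [2, Theorem 5.1]. For $N\ge d$ iid points and $v\ge d\ln(eN/d)$, with probability at least $1-e^{-v}$,
$$|\#D-NP(D)|\le C\big(\sqrt{NP(D)v}+v\big) \tag{7.3}$$
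holds for all error sets $\{u:\langle w,u\rangle\le0\}$ in $\mathbb R^d$, and for all differences and symmetric differences of two such sets.

We first bound a shallow packing, in the sense of [8]. Among the error sets of mass at most $2q/n$, choose a maximal family $\mathcal C$ whose pairwise symmetric differences have mass greater than $q/(n\ell)$. Apply (7.3) to an auxiliary sample with $N=\lceil d\ell^3n/q\rceil$ and $v=2d\ell$. For large $m$, it gives $N$ points on which the members of $\mathcal C$ have distinct traces, each of size at most $3d\ell^3$. Lemma 1 with $p=\ell^{-3}$ yields
$$|\mathcal C|\le e^{6d}(23\ell^3)^d(2m/q)^h\le e^{h\Lambda_q}\ell^{4d}.$$

Now return to the $n$ training points outside the support. By the Chernoff bound, a set $E'$ with $\mu'=nP(E')$ satisfies
$$\mu'-\#E'\le\sqrt{2\mu'B} \tag{7.4}$$
except with probability $e^{-B}$. Put $v=3d\Lambda$. Since
$$\binom md\big(e^{h\Lambda_q}\ell^{4d}e^{-B}+e^{-v}\big)=o(1),$$
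we may assume that, for every support, (7.3) holds with $N=n$ and (7.4) holds throughout $\mathcal C$.

Let $E$ be an error set with $\#E\le q$, and put $\mu=nP(E)$. As $v\le3q/\ell$, inequality (7.3) gives $\mu\le2q$. Hence some $E'\in\mathcal C$ has $nP(E\triangle E')\le q/\ell$. Apply (7.4) to $E'$, and (7.3) to $E\setminus E'$ and $E'\setminus E$. This gives
$$\mu-q\le\sqrt{2(\mu+q/\ell)B}+O\big(\sqrt{qd\Lambda/\ell}\big).$$
The right side is $o(q)$, so $\mu\le(1+o(1))q$. Substituting this back gives $\mu\le q+(1+o(1))\sqrt{2qA_q}$. The claim follows from (2.2). □

### 7.5 Proof of Theorem 6 (ii)

**A binomial estimate.** Let $r\ge0$ be an integer, $0<B\le\ell$, $p\le1/(2\ell)$ and $Np=r+G(r,B)$. We claim that for large $m$
$$\mathsf P\big(\mathrm{Bin}(N,p)\le r\big)\ge e^{-B}/\ell. \tag{7.5}$$
Writing $\mathrm{kl}$ for binary relative entropy, we have
$$x:=N\,\mathrm{kl}(r/N\,\|\,p)=N\int_{r/N}^p\frac{z-r/N}{z(1-z)}\,dz\le\frac{H(r,Np)}{1-p}\le B+1.$$
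For $r=0$ the probability equals $e^{-x}$. For $1\le r\le Np$, the Zubkov–Serov inequality [21] says that it is at least $\Phi(-\sqrt{2x})$, where $\Phi$ is the standard normal distribution function. Since $\Phi(-z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ for $z\ge0$, we obtain (7.5).

**The measure.** We divide the $q$ permitted errors in proportion to the terms of $A_q$. Put
$$r=\lfloor q\Lambda/A_q\rfloor,\qquad B=\Lambda-4\ln\ell,\qquad t=r+G(r,B),$$
$$r'=\lfloor q\Lambda_q/A_q\rfloor,\qquad B'=\Lambda_q-4\ln\ell,\qquad t'=r'+G(r',B').$$
By (2.2), both $t$ and $t'$ are at most $2(q/d+\ell)$. Also put
$$J'=\Big\lfloor\frac m{12(q+d)\ell}\Big\rfloor,\qquad\eta=6\sqrt{\frac{d\ell}m},\qquad\bar n=\Big\lceil\frac{(1+\eta)m}{4d}\Big\rceil,\qquad p=\frac t{\bar n}.$$
By (2.1), both $p$ and $t'/m$ are eventually at most $1/(2\ell)$. We change the construction of Section 7.3 in three ways.

1. Keep the $c_{lj}$ only for $j\le J'$, each with mass $t'/m$.
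2. Let the $v_{ij}$ be orthonormal and orthogonal to $e_1,\dots,e_d$. The points $a_{ij}=e_i+v_{ij}$ keep their mass $3\ell/m$.
3. Replace the $i$-th family $(b_{ij})_j$ by the points $b_{i\omega}=\sigma e_i-\sum_j\omega_jv_{ij}$ for $\omega\in\{0,1\}^J$. This family has total mass $1/(4d)$, and within it the $\omega_j$ are independent Bernoulli variables with mean $p$.

These masses sum to at most $\frac1{12}+\frac14+\frac14$, and the remainder again goes to $a_{11}$. The same vector as before separates the measure. The classifier $w$ of Section 7.3 now errs exactly on the $c_{lk_l}$ and on the $b_{i\omega}$ with $\omega_{j_i}=1$.

**The sample.** With probability $1-o(1)$, all the $a_{ij}$ are sampled and, by the Chernoff bound, each family $(b_{i\omega})_\omega$ is sampled at most $\bar n$ times. Condition on the number of examples in such a family. The numbers of those examples with $\omega_j=1$ are then independent binomial variables for $j\le J$. By (7.5), they all exceed $r$ with probability at most
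$$\exp(-Je^{-B}/\ell)\le\exp(-\ell^2/24).$$
By (7.5) and negative association, the same bound holds for the probability that all points of a given family $(c_{lj})_j$ are sampled more than $r'$ times. Hence, with probability $1-o(1)$, the indices can be chosen so that $w$ is $d$-sparse and makes at most $dr+hr'\le q$ training errors.

**The error.** We have
$$mR[w]=\frac{mp}4+ht'\ge(1-2\eta)(dt+ht').$$
As $B\to\infty$, we have $G(\lfloor x\rfloor,B)=(1-o(1))G(x,B)$ uniformly in $x\ge0$. For $x\ge\sqrt B$ this follows from monotonicity and homogeneity, and for $x<\sqrt B$ from (2.2). Since $B/\Lambda\to1$ and $B'/\Lambda_q\to1$, homogeneity gives
$$dG(r,B)+hG(r',B')\ge(1-o(1))\frac{d\Lambda+h\Lambda_q}{A_q}\,G(q,A_q)=(1-o(1))\,G(q,A_q).$$
Also $dr+hr'\ge q-2d$. Finally, both $d$ and $\eta q=6\sqrt{qd}\sqrt{q\ell/m}$ are $o(G(q,A_q))$ by (2.2). This proves the claim. □

### 7.6 Proof of Theorem 7

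(i) Condition on the examples in $I$, and fix $N$ further points. For a subset $S$ of these points, let $w(S)$ be the shortest vector in $W_I$ with $\langle w,u\rangle\ge1$ on $I$ and on $S$, if one exists. Let $V(w)$ be the set of those among the $N$ points with $\langle w,u\rangle<1$.

By the optimality conditions and Carathéodory's theorem, $w=w(S)$ is a non-negative combination of the projections of at most $d$ active constraint vectors. Hence there is $S_w\subseteq S$ of size at most $d$ such that $w(S')=w$ whenever $S'$ contains $S_w$ and avoids $V(w)$.

Include each point in $S'$ independently with probability $p$. The events $w(S')=w$ are disjoint for distinct $w$, so
$$\sum_w(1-p)^{|V(w)|}\le p^{-d}.$$
The set $V(w_I)$ avoids the training points and contains every error of $w_I$ on the ghost sample. Thus (7.1) applies with the sets $V(w)$ in place of $\mathcal E$. It gives the bound of Lemma 2 for $w_I$, with $q=0$ and without the factor $(n/d)^h$. We conclude as in Theorem 3.

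(ii) In Section 7.3, move the mass of the $c_{lj}$ to $a_{11}$. A consistent $d$-sparse vector exists with the same probability bound. The remaining points form $d$ mutually orthogonal blocks, indexed by $i$, and each point has mass at least $B/m$.

Consider any $d$-sparse $w$. In a block containing no support point, $w$ errs on every point, hence on at least two. In a block containing exactly one, $w$ errs on that point if its coefficient is non-positive. Otherwise it errs on the partner of that point, because $\langle a_{ij},b_{ij}\rangle=\sigma-1<0$. There are at least as many blocks with no support point as with two or more. Thus $w$ errs on at least $d$ points. □

### 7.7 Proof of Lemma 8

We use two known results.

* Let a class of labellings of $n$ points have VC dimension at most $d$. There is a rule which, when a labelling from the class is revealed in uniformly random order, mispredicts the $s$-th label with probability at most $d/s$ [14].
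* Given $T$ experts and $\beta\in(0,1)$, there is a randomised rule whose expected number of mistakes on any binary sequence is at most
$$\frac{\ln T+L^*\ln(1/\beta)}{2\ln(2/(1+\beta))},$$
where $L^*$ is the number of mistakes of the best expert [5].

The space $W_I$ does not depend on the labels, and the labellings it realises have VC dimension at most $d$. Associate with each support $I$ an expert that uses the first rule for this class.

Reveal a vertex of the graph in random order. On the steps after $n_1=\lceil n/\Lambda\rceil$, combine the experts by the second rule with $\beta=1/\Lambda$. Some expert makes at most $\sum_{s>n_1}d/s\le d\ln\Lambda$ mistakes in expectation on these steps. The combined rule therefore makes at most
$$M_0=\frac{d\Lambda+d+d\ln^2\Lambda}{2\ln2-2/\Lambda}$$
mistakes in expectation.

Now draw the vertex uniformly from a set $V$ of vertices. Suppose that $V$ spans $f_i$ edges in direction $i$ and $f$ edges in total. The two ends of an edge in direction $i$ cannot be distinguished without label $i$. Any rule therefore mispredicts that label with probability at least $f_i/|V|$. The index presented at each step is uniform, so
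$$(n-n_1)\frac f{n|V|}\le M_0.$$
Thus every subgraph has at most $(1+O(1/\Lambda))M_0$ edges per vertex. By Hall's theorem, the edges can be assigned to endpoints so that no vertex receives more than the ceiling of this number. Orient each edge away from its assigned endpoint. □

### 7.8 Proof of Theorem 9 (i)

**A leave-one-out rule.** For every multiset of $n$ points, with $m/2\le n\le m$, fix an orientation from Lemma 8. Repeated points have equal labels in every vertex, so they cause no ambiguity.

Given $n-1$ labelled examples and a test point, consider the two completions of the labelling. If exactly one is a vertex, predict according to it. If both are, predict according to the head of their edge. Otherwise predict $+1$. This rule is symmetric in its training examples. On any $n$ examples that admit a consistent $d$-sparse vector, it makes at most $M$ leave-one-out mistakes.

**The algorithm.** Put $\eta=\Lambda^{-1/3}\le1/2$, $b=\lfloor\eta m/d\rfloor$ and $n_0=m-db$. Fix $2d$ disjoint blocks of $b$ sample positions. The algorithm finds the support of a consistent $d$-sparse vector, and returns any classifier if there is none. It moves $d$ blocks that avoid this support to the end of the sample, keeping their order. Its Gibbs classifier draws $n$ uniformly from $\{n_0+1,\dots,m\}$ and applies the rule above to the first $n-1$ examples.

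**Analysis.** There are at most $4^d$ possible reorderings. Fix one, so that the reordered sample $z_1,\dots,z_m$ is iid. Let $R_n$ be the generalisation error of the rule trained on $z_1,\dots,z_{n-1}$, and let $\xi_n$ indicate that it errs on $z_n$. Put $\zeta_n=\xi_n$ if $z_1,\dots,z_n$ admit a consistent $d$-sparse vector, and $\zeta_n=0$ otherwise. All sums below run over $n_0<n\le m$.

Condition on the multiset $\{z_1,\dots,z_n\}$ and on $z_{n+1},\dots,z_m$. This determines $\zeta_{n+1},\dots,\zeta_m$, and by exchangeability $\zeta_n$ has conditional mean at most $M/n_0$. Conditioning in this way for $n=n_0+1,n_0+2,\dots$ gives
$$\mathsf E\exp\Big(\eta\sum\zeta_n\Big)\le\exp\Big((e^\eta-1)\frac{dbM}{n_0}\Big).$$
Since $\xi_n$ has mean $R_n$ given $z_1,\dots,z_{n-1}$, we also have
$$\mathsf E\exp\Big((1-e^{-\eta})\sum R_n-\eta\sum\xi_n\Big)\le1.$$

Let $\Delta=\ln(2\cdot4^d/\delta)$. By Markov's inequality, with probability at least $1-\delta$, every reordering satisfies
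$$\eta\sum\zeta_n\le(e^\eta-1)\frac{dbM}{n_0}+\Delta,\qquad(1-e^{-\eta})\sum R_n\le\eta\sum\xi_n+\Delta.$$
In the reordering chosen by the algorithm, the support lies among the first $n_0$ examples. Hence $\zeta_n=\xi_n$ for all $n>n_0$, and the error of the Gibbs classifier is
$$\frac1{db}\sum R_n\le\frac{e^\eta M}{n_0}+\frac{2\Delta}{(1-e^{-\eta})db}\le\frac{(1+C\eta)M+C\Delta/\eta^2}m.$$
Substituting $M$, $\eta$ and $\Delta$ gives the claim. □

### 7.9 Proof of Theorem 9 (ii)

**The measures.** Put
$$N=m^3,\qquad k=\Big\lfloor\log_2\frac m{d\ell^3}\Big\rfloor,\qquad\mu=dk-(dk)^{2/3}.$$
Then $\mu=(1-o(1))d\Lambda/\ln2=o(m)$. Let $e_0,\dots,e_N$ be orthonormal. There are two kinds of objects.

* A *target* $j\in\{1,\dots,N\}$ has feature vector $e_j$, label $y_j$ and mass $\mu/(mN)$.
* A *guess* $(i,g)$, with $i\in\{1,\dots,d\}$ and $g\in\{-1,0,1\}^N$, has feature vector $(N+1)e_0+\sum_jg_je_j$ and label $+1$.

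Guesses carry the remaining mass. The *type* $i$ is uniform. Given $i$, the $g_j$ are independent, and each equals $+1$ or $-1$ with probability $1/(2i)$ apiece. For every $y\in\{-1,+1\}^N$, the vector $e_0+\sum_jy_je_j$ separates the measure.

**A sparse solution exists.** Fix $y$. By the Chebyshev and Chernoff inequalities, with probability $1-o(1)$ the sample contains at most $dk$ targets and at least $m/(4d)$ guesses of each type. Condition on the sampled targets and on the types of the guesses. Extend the set of sampled targets to a set $U_d$ of size $dk$.

For $i=d,d-1,\dots,1$, suppose that $|U_i|=ik$. Look for a sampled guess of type $i$ that is non-zero on exactly $k$ members of $U_i$ and agrees with $y$ on those members. Remove them to obtain $U_{i-1}$.

The guesses of type $i$ are independent of $U_i$. Each succeeds with probability
$$2^{-k}\,\mathsf P\big(\mathrm{Bin}(ik,1/i)=k\big)\ge\frac{2^{-k}}{4k}.$$
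The inequality holds because $k$ is a mode and, by Markov's inequality, the values below $2k$ carry at least half of the mass. A stage therefore fails with probability at most $\exp(-\ell^3/(16k))\le\exp(-\ell^2/24)$. All stages succeed with probability $1-o(1)$.

Give the guess selected at stage $i$ the coefficient $2^i$. On a target removed at that stage, the selected guesses of higher type vanish, and those of lower type contribute less than $2^i$ in absolute value. The target is thus classified correctly. Any two guesses have inner product at least $(N+1)^2-N>0$, so all guesses are classified correctly too. We have found a consistent $d$-sparse vector.

**No algorithm does better.** Draw $y$ uniformly. Given the sample and the algorithm's output, the labels of the at least $N-m$ unsampled targets are independent and uniform. By Hoeffding's inequality, the output's average error on these targets is at least $1/2-1/m$ with probability $1-o(1)$. Its generalisation error is then at least
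$$(1-o(1))\frac\mu{2m}=(1-o(1))\frac{d\Lambda}{2m\ln2}.$$
Averaging over $y$ gives a fixed labelling for which this bound and the existence of a sparse solution hold together with probability $1-o(1)$. □
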